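\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathbf K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\val}{\mathit{val}}

\begin{document}
\title{Moment problems with polynomial densities and discontinuous data: rates, lower bounds and exact asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De Klerk, Kuhn and Postek proposed to solve the general problem of moments over distributions with a sum-of-squares density of degree $2r$. Their formulation integrates each function over its own subset of the support, which allows it to express probabilities. The existing error analysis, however, requires all these subsets to equal the support. We remove this restriction. Under a cone condition the error is $O(\log r/r)$, cusps lead to the rates $(\log r/r)^\alpha$ with $\alpha<1$, and all these rates are attained. Our main result identifies the leading term on convex bodies. Under a Slater condition and local regularity conditions, the error with exactly matched moments is $(\kappa/\pi+o(1))\log r/r$, where $\kappa$ is determined by the primal and dual solutions and by the ellipses inscribed in the support. Admitting all nonnegative polynomial densities does not change this constant. We evaluate it in closed form for a portfolio problem.
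\end{abstract}

\noindent{\bf Keywords:} distributionally robust optimization, problem of moments, sum-of-squares densities, inscribed ellipses

\noindent{\bf AMS classification:} 90C22, 90C15, 41A17

\section{Introduction}
Bounding a probability from a few moments is a problem as old as the inequalities of Chebyshev and Markov, and it is a basic step in distributionally robust optimization \cite{BP}. The extremal distributions are typically discrete. To exclude them, de Klerk, Kuhn and Postek \cite{DKP} restricted the ambiguity set to distributions with a sum-of-squares (SOS) density, building on a hierarchy of Lasserre \cite{Las}. The degree of the density then controls how conservative the model is, and one would like to know the effect of this parameter precisely.

We study this question for the \emph{general problem of moments} in the form used in \cite{DKP},
\begin{equation}\label{gpm}
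\val:=\inf_{\PP}\Big\{\int_{\K_0}f_0\,d\PP\ :\ \int_{\K_i}f_i\,d\PP=b_i\ \ \forall i=1,\dots,p\Big\},
\end{equation}
where $\PP$ ranges over the probability measures on $\K\subset\R^n$ and the $\K_i$ are Borel subsets of $\K$. Theorem~4 of \cite{DKP} (we refer to the preprint of May 2018) asserts for polynomial $f_i$ that SOS densities reproduce $\val$ and all $b_i$ within any $\epsilon>0$, and that degree $O(\epsilon^{-2})$ suffices on a convex body with the Lebesgue measure. Its proof covers the case $\K_i=\K$ for all $i$. Worst-case probabilities, confidence information and histograms fall outside this case. They make the integrands discontinuous, and the optimal atoms tend to lie exactly on the discontinuities.

Our contributions are the following.
\begin{itemize}
\item[\em (i)] \emph{Convergence rates:} Under a cone condition at the optimal atoms, degree $O(\epsilon^{-1}\log\epsilon^{-1})$ suffices for proper subsets $\K_i$, also when $\K$ is not convex. Under a Slater condition the constraints can be met exactly (Theorem~\ref{th:rate}).
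\item[\em (ii)] \emph{Exact asymptotics:} On convex bodies we prove matching upper and lower bounds of the form $(\kappa/\pi+o(1))\log r/r$ for densities of degree $2r$, with an explicit $\kappa$ (Theorem~\ref{th:main}). This is our main result. It allows atoms on the boundary of $\K$ and multiple primal and dual solutions. For the probability of a halfspace that cuts a polytope or an ellipsoid, it needs only the Slater condition.
\item[\em (iii)] \emph{Necessity of geometric assumptions:} For every $\alpha\in(0,1]$ we give an instance on the square for which the required degree is $\Theta(\epsilon^{-1/\alpha}\log\epsilon^{-1})$ (Theorem~\ref{th:cusp}). Hence the bound $O(\epsilon^{-2})$ does not extend to all semialgebraic sets $\K_i$.
\end{itemize}

Earlier analyses of the hierarchy concern continuous data. For polynomial minimization, Slot and Laurent \cite{SL} prove the rate $O(\log^2r/r^2)$ on convex bodies and $O(1/r^2)$ on boxes, balls and simplices, and Gaussian reference measures are treated in \cite{GKK}. When all $\K_i=\K$, the argument of \cite{DKP} transfers rates on compact sets to \eqref{gpm} at the cost of a square root; see \cite[Theorem~7]{DL}. We know of no earlier proof of a rate, or of a lower bound, that deals with proper subsets $\K_i$. The order $\log r/r$ does occur in a univariate problem with a similar feature, namely the norm of the truncated Hilbert matrix $(1/(j-k))$, whose Toeplitz symbol jumps at its extremum; see \cite{PL}.

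Several of our tools come from approximation theory. Theorem~\ref{th:rate} uses needle polynomials \cite{KS}, as does \cite{SL}. Inscribed ellipses were used for Bernstein inequalities by Sarantopoulos \cite{Sar}. They were linked to the Baran metric in \cite{BLMR}, and to circumscribed simplices by Ma'u \cite{Mau}, whose work is the closest relative of Lemma~\ref{lem:dual}. Localizing polynomials by a doubling square-root distance is an idea of Dai and Prymak \cite{DP}. Huang \cite{Hua} shows that the Baran metric governs polynomials on the scale $1/r$ at interior points of symmetric convex bodies. We need tail estimates on the larger scale $\log r/r$, up to the boundary and without symmetry.

Section~\ref{sec:hier} sets up the hierarchy, and Section~\ref{sec:rate} derives the general rates. Section~\ref{sec:local} determines how closely a polynomial density can approach a set that it must avoid. Section~\ref{sec:main} proves the main result, Section~\ref{sec:ex} contains two examples, and Section~\ref{sec:con} concludes.

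\section{The measure-based hierarchy for the problem of moments}\label{sec:hier}
Let $\K$ be compact with nonempty interior, and let $\mu$ be a finite Borel measure with support $\K$. We assume that \eqref{gpm} is feasible and that $f_i\in C^2(\R^n)$. Put $F_i=f_i\mathbf 1_{\K_i}$, $F=(F_0,\dots,F_p)$ and $b=(b_1,\dots,b_p)$. Let $\cH_r$ be the compact convex set of SOS polynomials $h$ of degree at most $2r$ with $\int h\,d\mu=1$. We write $\PP_h$ and $\E_h$ for probability and expectation under $h\,d\mu$. The quantities of interest are
\[
\Delta_r:=\min_{h\in\cH_r}\|\E_hF-(\val,b)\|_\infty,\qquad
\val_r:=\inf_{h\in\cH_r}\{\E_hF_0:\ \E_hF_i=b_i\ \ \forall i=1,\dots,p\}.
\]
The first is the error in \cite[Theorem~4]{DKP}; Table~\ref{tab} lists the known bounds. The second is the value of the semidefinite program with exact constraints. Throughout, $r$ is large, and $C$ denotes constants independent of $r$.

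\begin{table}[h]
\centering
\caption{Known bounds for polynomial $f_i$, Lebesgue measure and $\K_i=\K$ for all $i$.}\label{tab}
\begin{tabular}{|c|c|c|}\hline
$\K$ & $\Delta_r$ & reference\\ \hline
convex body & $O(r^{-1/2})$ & \cite{DKP}\\
interior cone condition & $O((\log r/r)^{1/2})$ & \cite{DKP} with \cite{SL}\\
convex body & $O(\log r/r)$ & \cite{DKP} with \cite{SL}\\
box, ball, simplex & $O(1/r)$ & \cite{DKP} with \cite{SL}\\ \hline
\end{tabular}
\end{table}

For $\sigma\subset\{0,\dots,p\}$ define the \emph{cell} $C_\sigma=\{z\in\K: z\in\K_i\Leftrightarrow i\in\sigma\}$, and let $\widehat C_\sigma$ be the support of the restriction of $\mu$ to $C_\sigma$. On the compact space
\[
X=\{(z,\sigma): z\in\widehat C_\sigma\}
\]
the map $F(z,\sigma):=(f_i(z)\mathbf 1_{i\in\sigma})_{i=0}^p$ is continuous. The same formula defines $F(\cdot,\sigma)$ on $\R^n$. Attaching to each point the label of its cell maps $\mu$-almost all of $\K$ into $X$ and preserves $F$. We may therefore regard $\PP_h$ as a measure on $X$. Set
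\[
\cM=\operatorname{conv}F(X),\qquad \cM_r=\{\E_hF:h\in\cH_r\}\subset\cM .
\]
The \emph{Slater condition} requires $b$ to be an interior point of the projection of $\cM$ onto the last $p$ coordinates. It is void if $p=0$.

\begin{lemma}\label{lem:basic}
The union of the sets $\cM_r$ is dense in $\cM$, so $\Delta_r\to0$ if and only if $(\val,b)\in\cM$. Under the Slater condition, $\val_r$ decreases to $\val_\infty:=\min\{b_0:(b_0,b)\in\cM\}$, and
\begin{equation}\label{equiv}
\Delta_r\le\val_r-\val\le C\Delta_r .
\end{equation}
Moreover, there is then a bounded sequence $y^r\in\R^p$ with
\begin{equation}\label{mult}
\val_r=\min_{h\in\cH_r}\E_h\Big[F_0-\sum_{i=1}^py^r_i(F_i-b_i)\Big].
\end{equation}
\end{lemma}
\begin{proof}
For $(a,\sigma)\in X$, the vector $F(a,\sigma)$ is the limit of the $\mu$-averages of $F$ over $C_\sigma\cap B(a,\rho)$ as $\rho\to0$. Every probability density is an $L^1(\mu)$-limit of members of $\bigcup_r\cH_r$, since its square root is an $L^2(\mu)$-limit of polynomials. The first claim follows by convexity.

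A dense convex subset of a convex set contains its interior. Under the Slater condition, the projection of some $\cM_{r_0}$ thus contains a cube $b+[-\delta,\delta]^p$. Let $h\in\cH_r$ satisfy $\|\E_hF-(b_0,b)\|_\infty\le\eta$. Mixing $h$ with a suitable member of $\cH_{r_0}$, the latter with weight $\eta/(\delta+\eta)$, cancels the constraint violation and gives $\val_r\le b_0+C\eta$. The choices $b_0=\val_\infty$ and $b_0=\val$ yield the convergence and the second inequality in \eqref{equiv}. The first holds because $\val_r\ge\val$.

Finally, the convex functions $b'\mapsto\inf\{b_0:(b_0,b')\in\cM_r\}$ are uniformly bounded on the cube. Their subgradients $y^r$ at $b$ are therefore bounded, and they satisfy \eqref{mult}.
\end{proof}

Convergence to $\val$ is not automatic. For $\K=[-1,1]$ with the Lebesgue measure, $p=0$, $\K_0=\{0\}$ and $f_0=-1$, we have $\Delta_r=1$ for all $r$.

We will also use Rogosinski's theorem \cite[Lemma~3.1]{Sha}. Given a probability measure on a set and finitely many integrable functions, it provides a probability measure on finitely many points of that set with the same integrals. In particular, if \eqref{gpm} is solvable, then it has a finitely supported solution.

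\section{Convergence rates for discontinuous data}\label{sec:rate}
Call $a\in\K$ \emph{accessible with exponent} $\alpha\in(0,1]$ if for all small $\rho>0$ there is $z_\rho\in\K$ with $|z_\rho-a|=O(\rho^\alpha)$ such that $\K\cap B(z_\rho,\rho)$ lies in the cell of $a$.

One can take $\alpha=1$ if this cell contains a truncated open cone with apex $a$. This is the case if $\K$ and the $\K_i$ are closed and convex and those that contain $a$ have a common interior point. If the cell is semialgebraic and $a$ lies in the closure of its interior, then some $\alpha>0$ works, by curve selection and the \L ojasiewicz inequality.

\begin{theorem}\label{th:rate}
Assume that $\mu(B(z,\rho))\ge c\rho^{m}$ for all $z\in\K$ and $\rho\le1$, for some $c,m>0$. If \eqref{gpm} has a finitely supported solution whose atoms are accessible with exponent $\alpha$, then
\[
\Delta_r=O\big((\log r/r)^\alpha\big).
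\]
Under the Slater condition, the same bound holds for $\val_r-\val$.
\end{theorem}
\begin{proof}
Let $a$ be an atom, $L=\operatorname{diam}\K$, $k=\lfloor r/2\rfloor$ and $\rho=2(m+1)L\log r/r$. With $T_k$ the Chebyshev polynomial, let $h\in\cH_r$ be proportional to the square of
\begin{equation}\label{needle}
T_k\big(1+(\rho^2-|z-z_\rho|^2)/L^2\big).
\end{equation}
This polynomial has modulus at most $1$ on $\K\setminus B(z_\rho,\rho)$. On $B(z_\rho,\rho/2)$ its argument is at least $1+3\rho^2/(4L^2)\ge\cosh(\rho/L)$, so its value is at least $e^{k\rho/L}/2$. Hence
\[
\PP_h\big(z\notin B(z_\rho,\rho)\big)\le C\rho^{-m}e^{-2k\rho/L}=O(1/r),
\]
and $\E_hF=F(a)+O(\rho^\alpha)$. Now average these densities with the weights of the atoms, and use \eqref{equiv} for the last claim.
\end{proof}

For comparison, suppose in addition that $\K$ is convex and all $\K_i=\K$. Then $(\val,b)\in\operatorname{conv}F(\K)$, and the minimax theorem gives
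\[
\Delta_r\le\max_{\|y\|_1\le1}\Big(\min_{h\in\cH_r}\E_h[y\cdot F]-\min_\K y\cdot F\Big).
\]
If $a$ minimizes $u=y\cdot F$, then $u-u(a)\le CS$ with $S(z)=\nabla u(a)\cdot(z-a)+|z-a|^2\ge0$ on $\K$. Use \eqref{needle} with $S$ in place of $|z-z_\rho|^2$, with $L^2\ge\max_\K S$ and with $\rho$ a large multiple of $\log r/r$. Since $\mu(S\le\rho^2/4)\ge\rho^{2m}/C$, we get $\E_hS=O(\rho^2)$ uniformly in $y$. Thus the rate $O(\log^2r/r^2)$ of \cite{SL} holds for $\Delta_r$ without a square root. The slower convergence established below is caused by the discontinuities.

\section{Polynomial densities near a discontinuity}\label{sec:local}
From now on $\K$ is a convex body, and $\mu$ has a Lebesgue density on $\K$ that lies between two positive constants. We abbreviate
\[
t=t_r:=\frac{\log r}{\pi r}.
\]
We may assume that $0\in\operatorname{int}\K$. An affine function $\ell\ge0$ on $\K$ then satisfies $\max_\K\ell\le C_\K\ell(0)$, because $-\delta\K\subset\K$ for some $\delta>0$. Consequently,
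\begin{equation}\label{harnack}
\max_\K\ell\le C_\K\,\ell(z)/s\qquad\forall z\in(1-s)\K,\ s\in(0,1).
\end{equation}

\subsection{Inscribed ellipses}
Let $\cE\subset\R^{3n}$ be the convex body of all curves $E(\theta)=e_0+e_1\cos\theta+e_2\sin\theta$ that stay in $\K$. Their first two derivatives are bounded by $\operatorname{diam}\K$. For $a\in\K$ and $\xi\in\R^n$ define
\[
N(a,\xi):=\max\{\xi\cdot E'(0):\ E\in\cE,\ E(0)=a\}.
\]
This function is upper semicontinuous, concave in $a$, and a seminorm in $\xi$. For interior $a$ it is a norm. A trigonometric polynomial of degree one with $|E|\le1$ satisfies $E^2+E'^2\le1$, with equality for shifted cosines. Hence
\begin{equation}\label{box}
N(a,\xi)=\sum_{i=1}^n|\xi_i|\sqrt{1-a_i^2}\qquad\text{if }\K=[-1,1]^n .
\end{equation}

The function $N(\cdot,\xi)$ is continuous at $a$ if $a\in\operatorname{int}\K$ or if $\K$ is a polytope. Indeed, for each $\epsilon>0$, all $z\in\K$ near $a$ then lie in $(1-\epsilon)a+\epsilon\K$, so $N(z,\xi)\ge(1-\epsilon)N(a,\xi)$. It is also continuous if $\K$ is an ellipsoid: in the unit ball, a small rotation and contraction move an ellipse through a boundary point to one through any nearby point.

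\begin{lemma}\label{lem:dual}
Let $a\in\operatorname{int}\K$ and $M>N(a,\xi)$. For $j=1,\dots,2n+2$ there are $\omega_j\ge0$, $\gamma_j\in\R$ and affine functions $\ell_j\ge0$ on $\K$ with $\ell_j(a)=1$, such that
\[
\sum_j\omega_j\ell_j\equiv1,\qquad\sum_j\omega_j\gamma_j^2\le1,\qquad\sum_j\omega_j\gamma_j\ell_j(z)=\frac{\xi\cdot(z-a)}M .
\]
\end{lemma}
\begin{proof}
The set $\K^*=\{u:1+u\cdot(z-a)\ge0\ \forall z\in\K\}$ is a neighborhood of $0$, and these inequalities, for $u\in\K^*$, describe $\K$. We claim that
\[
(0,\xi/M,1)\in\operatorname{conv}\{(u,\gamma u,s):u\in\K^*,\ \gamma\in\R,\ s\ge\gamma^2\}.
\]
Otherwise there is $(d,v,\lambda)\ne0$ with $d\cdot u-2\gamma\,v\cdot u+\lambda s\ge\lambda-2v\cdot\xi/M$ for all such $(u,\gamma,s)$. Clearly $\lambda\ge0$, and $\lambda=0$ would force $v=0$ and then $d=0$. So let $\lambda=1$. Minimizing over $\gamma$ and $s$ gives
\[
(v\cdot u)^2\le d\cdot u+\rho\quad\forall u\in\K^*,\qquad\text{where }\rho:=2v\cdot\xi/M-1 .
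\]
Taking $u=0$ shows that $\rho\ge0$. If $\rho=0$, then testing with $\pm u$ gives $v=0$ and thus $\rho=-1$. Hence $\rho>0$.

With $\bar v=v/\sqrt\rho$ and $\bar d=d/(2\rho)$ we obtain $1+\bar d\cdot u>0$ and $(\bar v\cdot u)^2+(\bar d\cdot u)^2\le(1+\bar d\cdot u)^2$ on $\K^*$. Therefore $a+\bar v\sin\theta+\bar d(1-\cos\theta)$ stays in $\K$. This gives the contradiction $N(a,\xi)\ge\xi\cdot\bar v=M(1+\rho)/(2\sqrt\rho)\ge M$.

By the claim and Carath\'eodory's theorem, there are convex weights $\omega_j$ with $\sum\omega_ju_j=0$, $\sum\omega_j\gamma_ju_j=\xi/M$ and $\sum\omega_j\gamma_j^2\le1$. Subtracting $\sum_i\omega_i\gamma_i$ from each $\gamma_j$ preserves these relations. Now put $\ell_j(z)=1+u_j\cdot(z-a)$.
\end{proof}

\subsection{Two univariate estimates}
The factor $1/\pi$ in $t$ comes from the next two lemmas. The first uses a Gaussian-weighted version of a classical integral for the Coulomb wave functions.

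\begin{lemma}\label{lem:filter}
For $T\ge1$ there is an entire function $G_T$ with $|G_T(\zeta)|\le e^{|\operatorname{Im}\zeta|}$ such that $|G_T|\ge2/3$ on $[-\frac12,\frac12]$ and $|G_T|\le\exp(-\pi T/2+5T^{2/3})$ on $(-\infty,-T]$.
\end{lemma}
\begin{proof}
Let $W$ be a centered normal variable with standard deviation $T^{-1/3}/2$, and set
\[
G_T(\zeta)=\E\exp\big(i(\zeta+T)\tanh W-iTW\big).
\]
The growth bound is clear. For real $|x|\le\frac12$ we have $|G_T(x)-1|\le\frac12\E|W|+\frac T3\E|W|^3<\frac13$.

For $x\le-T$, move the line of integration to $\operatorname{Im}W=-\eta$, where $0<\eta<\pi/2$. There $\operatorname{Im}\tanh W\le0$, so the exponential has modulus at most $e^{-T\eta}$. The modulus of the Gaussian density is multiplied by $\exp(2\eta^2T^{2/3})$. Let $\eta\to\pi/2$.
\end{proof}

\begin{lemma}\label{lem:three}
Let $G$ be entire of exponential type at most $\lambda$, with $|G|\le1$ on $\R$ and $|G|\le e^{-\Lambda}$ on $(-\infty,-\tau]$, where $\Lambda,\tau>0$. Then
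\[
|G(0)|\le\exp(\lambda\tau\tan w-2\Lambda w/\pi)\qquad\forall w\in(0,\pi/2).
\]
\end{lemma}
\begin{proof}
By \cite[Theorem~6.2.4]{Boas}, $|G(\zeta)|\le e^{\lambda|\operatorname{Im}\zeta|}$. Put $B=\tau/\cos^2w$ and
\[
H(\zeta)=G(B\cos^2\zeta-\tau)\exp\big(-\tfrac12\lambda B\sin2\zeta+2\Lambda\zeta/\pi\big).
\]
On the strip $0\le\operatorname{Re}\zeta\le\pi/2$ we have $|\operatorname{Im}\cos^2\zeta|\le\frac12\operatorname{Re}\sin2\zeta$, so $H$ is bounded there. The argument of $G$ is real on the left edge and lies in $(-\infty,-\tau]$ on the right edge. Thus $|H|\le1$ on both edges. The three-lines theorem gives $|H(w)|\le1$, which is the claim.
\end{proof}

\subsection{Densities with a light tail on one side}

\begin{proposition}\label{pr:up}
Let $a_r\to a$ in $\K$ and $M>N(a,\xi)$. There are $h_r\in\cH_r$ with
\[
\E_{h_r}|z-a_r|^2=O(r^{-2}),\qquad\PP_{h_r}\big(\xi\cdot(z-a_r)\le-Mt\big)=O(1/r).
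\]
\end{proposition}
\begin{proof}
Moving $a_r$ by $O(1/r)=o(t)$ only requires an arbitrarily small change of $M$, so we may assume that $a_r\in(1-1/r)\K$. Fix $M'\in(N(a,\xi),M)$ and a small $\epsilon>0$ with $(1+\epsilon)/(1-2\epsilon)<M/M'$. By upper semicontinuity, Lemma~\ref{lem:dual} applies to $a_r$ and $M'$. The resulting data depend on $r$. They satisfy $\sum\omega_j=1$, $\sum\omega_j\gamma_j=0$ and, by \eqref{harnack}, $\ell_j\le C_\K r$ on $\K$.

\emph{Step 1: square-root coordinates.} For $z\in\K$ and $s\in\{\pm1\}^{2n+2}$ define $\eta_s$ and $D_s\ge0$ by
\[
\eta_s=\sum_j\omega_j\gamma_js_j\sqrt{\ell_j},\qquad
D_s^2=|z-a_r|^2+\sum_j\Big(\omega_j+\frac1r\Big)\big(s_j\sqrt{\ell_j}-1\big)^2 .
\]
We omit the index when $s=(1,\dots,1)$. Then $|\eta_s|\le1$ by Cauchy--Schwarz, and $D_s\le C_0$ with $C_0$ independent of $r$. For $s\ne(1,\dots,1)$ we have $D_s\ge\max(D,r^{-1/2})$. Since $\ell-1=2(\sqrt\ell-1)+(\sqrt\ell-1)^2$ and $|\sqrt{\ell_j}-1|\le\sqrt r\,D$, Cauchy--Schwarz also gives
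\begin{equation}\label{lin}
|\eta|\le D,\qquad\big|2\eta-\xi\cdot(z-a_r)/M'\big|\le\sqrt r\,D^2 .
\end{equation}

For $\lambda\in[0,1]$, the triangle inequality in $\R^2$ yields $|\sqrt{1-\lambda+\lambda\ell}-1|\le\sqrt\lambda\,|\sqrt\ell-1|$. Hence $D(a_r+\lambda(z-a_r))\le\sqrt\lambda\,D(z)$, and so $\operatorname{vol}\{D\le2\rho\}\le4^n\operatorname{vol}\{D\le\rho\}$ for all $\rho>0$. Summing over dyadic shells, we get for each fixed $c>0$
\begin{equation}\label{shell}
\int(1+rD)^{-2n-1}d\mu\le C\,\mu(D\le c/r).
\end{equation}

\emph{Step 2: the polynomial.} Let $T=(1+\epsilon)rt$. A function that is analytic and bounded by $A$ in the Bernstein ellipse with parameter $e^v$ can be approximated on $[-1,1]$ in degree $d$ with error at most $2Ae^{-dv}/(e^v-1)$ \cite[Theorem~8.2]{Tre}. Apply this to $x\mapsto G_T(2(1-2\epsilon)rx)$, with $A=\exp(2(1-2\epsilon)r\sinh v)$ and a small fixed $v$. We obtain a complex polynomial $\Phi$ of degree at most $2(1-\epsilon)r$ whose error is exponentially small in $r$. By Lemma~\ref{lem:filter}, $|\Phi|\le2$ on $[-1,1]$, $|\Phi|\ge3/5$ on $[-\frac1{4r},\frac1{4r}]$, and
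\begin{equation}\label{small}
|\Phi(x)|\le Cr^{-1/2}\qquad\text{if }-2\le2x\le-\frac{1+\epsilon}{1-2\epsilon}\,t .
\end{equation}
With $k=\lfloor\epsilon r/(2n+6)\rfloor$, define
\[
J(u)=\Big(\frac{\sin((2k+1)\arcsin u)}{(2k+1)u}\Big)^{n+3},\qquad R=\sum_s\Phi(\eta_s)\,J(D_s/C_0).
\]
Here $J$ is a polynomial in $u^2$ of degree at most $\epsilon r/2$. Give the coordinates of $z$ weight $1$ and each $\sqrt{\ell_j}$ weight $\frac12$. Every summand of $R$ then has weight at most $r$, and summing over $s$ removes all monomials with an odd power of a root. So $R$ is a complex polynomial in $z$ of degree at most $r$, and $|R|^2=(\operatorname{Re}R)^2+(\operatorname{Im}R)^2$ is SOS. We take $h_r=|R|^2/\int|R|^2d\mu$.

\emph{Step 3: estimates.} We have $|J(D_s/C_0)|\le C(1+rD_s)^{-n-3}$. Thus $|R|\le C(1+rD)^{-n-3}$, and the terms with $s\ne(1,\dots,1)$ contribute at most $Cr^{-1/2}(1+rD)^{-n-2}$. If $D\le c/r$ with $c$ small, then $J(D/C_0)\ge\frac12$, and so $|R|\ge\frac14$. Hence $\int|R|^2d\mu\ge\mu(D\le c/r)/16>0$. By \eqref{shell}, $\E_{h_r}D^2=O(r^{-2})$, which implies the first claim.

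Now let $\xi\cdot(z-a_r)\le-Mt$. If $D\le r^{-3/4}$, then $2\eta\le-Mt/M'+1/r$ by \eqref{lin}, and \eqref{small} applies. If $D>r^{-3/4}$, then $(1+rD)^{-2}\le r^{-1/2}$. In both cases $|R|\le Cr^{-1/2}(1+rD)^{-n-1}$. The second claim follows from \eqref{shell}.
\end{proof}

\subsection{A matching obstruction}
The distance $N(a,\xi)\,t$ in Proposition~\ref{pr:up} cannot be reduced. To show this, we move the mass of a density along randomly chosen inscribed ellipses.

\begin{proposition}\label{pr:low}
Let $g\in C^1(\R^n)$, $a\in\K$, $\xi=\nabla g(a)$ and $\beta\in(0,1]$. Assume that $N(\cdot,\xi)$ is continuous at $a$ and that $0<c<N(a,\xi)$. For every open $U\ni a$ there is an open $V\ni a$ with the following property. If, along a sequence $r\to\infty$, the $h_r$ are polynomials of degree at most $2r$, nonnegative on $\K$, with $\int h_r\,d\mu=1$ and
\[
\PP_{h_r}\big(U\cap\{g<0\}\big)\le r^{-\beta+o(1)},
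\]
then $\PP_{h_r}\big(V\cap\{g\le c\beta t\}\big)\to0$.
\end{proposition}
\begin{proof}
Write $h=h_r$, $s=1/(r^2\log r)$ and $\K'=(1-s)\K$.

\emph{Step 1: the boundary layer.} The function $\lambda\mapsto\int_{\lambda\K}h\,dz=\lambda^n\int_\K h(\lambda z)\,dz$ is a polynomial of degree at most $2r+n$, bounded by $C$ on $[0,1]$. Markov's inequality bounds its derivative by $Cr^2$. Thus $\PP_h(\K\setminus\K')\le Cr^2s\to0$.

\emph{Step 2: an invariant measure.} The Lebesgue measure $dE$ on $\cE$ is invariant under shifts of $\theta$, which rotate $(e_1,e_2)$. Let $\psi(z)$ be the volume of the fiber $\cE_z=\{E\in\cE:E(0)=z\}$ in the coordinates $(e_1,e_2)$. For every Borel function $u\ge0$ and every $\theta$,
\begin{equation}\label{inv}
\int_\cE u(E(\theta))\,dE=\int_\K u\,\psi\,dz .
\end{equation}
The function $\psi$ is positive on $\operatorname{int}\K$, and $\psi^{1/(2n)}$ is concave by the Brunn--Minkowski inequality. Let $E(0)\in\K'$, and let $\ell$ be an affine majorant of $\psi^{1/(2n)}$ that is exact at $E(0)$. Then
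\[
\ell(E(\theta))\le\ell(E(\theta))+\ell(E(-\theta))=2\ell(E(0))\cos\theta+2\ell(e_0)(1-\cos\theta)\le(2+C_\K\theta^2/s)\,\ell(E(0)),
\]
where we used $e_0\in\K$ and \eqref{harnack}. Therefore
\begin{equation}\label{ratio}
\psi(E(\theta))\le C(\log r)^{2n}(1+r|\theta|)^{4n}\,\psi(E(0))\qquad\forall\theta\in\R .
\end{equation}

\emph{Step 3: a trigonometric polynomial.} Fix $c<c_1<c_2<c_3<N(a,\xi)$. Choose $V$ and $\theta_0>0$ so small that $N(\cdot,\xi)\ge c_3$ on $V\cap\K$, and that every $E\in\cE$ with $E(0)\in V$ and $\xi\cdot E'(0)\ge c_2$ satisfies
\begin{equation}\label{slope}
E(\theta)\in U\quad\text{and}\quad(g\circ E)'(\theta)>c_1\qquad\text{for }|\theta|\le\theta_0 .
\end{equation}
This is possible because $E'$ and $E''$ are uniformly bounded. Let $S=\K'\cap V\cap\{g\le c\beta t\}$ and
\[
\mathcal G=\{E\in\cE:E(0)\in S,\ \xi\cdot E'(0)\ge c_2\},\qquad
Q(\theta)=\int_{\mathcal G}\frac{h(E(\theta))}{\psi(E(0))}\,dE .
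\]
Then $Q$ is a nonnegative trigonometric polynomial of degree at most $2r$. For $z\in S$, let $E_z$ attain $N(z,\xi)$. For a small fixed $\delta>0$, the set $\mathcal G$ contains $(1-\delta)E_z+\delta\cE_z$. Hence $Q(0)\ge\delta^{2n}\int_Sh\,dz$. By Step~1, it remains to show that $Q(0)\to0$.

Combining \eqref{ratio} with \eqref{inv} for $u=h/\psi$ gives
\[
Q(\theta)\le C(\log r)^{2n}(1+r|\theta|)^{4n}\qquad\forall\theta\in\R .
\]
Let $\tau=c\beta t/c_1$. If $-\theta_0\le\theta\le-\tau$, then \eqref{slope} shows that $E(\theta)\in U\cap\{g<0\}$ for all $E\in\mathcal G$. For these $\theta$ we may restrict $u$ to this set, and the bound improves by the factor $r^{-\beta+o(1)}$.

\emph{Step 4: conclusion.} Let $m=4n+1$, fix $\epsilon>0$, and put
\[
G(\theta)=\frac{Q(\theta)}{C_1(\log r)^{2n}}\Big(\frac{\sin(\epsilon r\theta/m)}{\epsilon r\theta/m}\Big)^m
\]
with $C_1$ a large constant. This function has exponential type at most $(2+\epsilon)r$, and $|G(\theta)|\le(1+r|\theta|)^{-1}$ on $\R$. In particular $|G|=O(1/r)$ on $(-\infty,-\theta_0]$. Together with Step~3, this gives $|G|\le r^{-\beta+o(1)}$ on $(-\infty,-\tau]$. By Lemma~\ref{lem:three}, for each fixed $w\in(0,\pi/2)$,
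\[
Q(0)\le r^{\frac\beta\pi\left((2+\epsilon)(c/c_1)\tan w-2w\right)+o(1)} .
\]
As $c<c_1$, the exponent is negative for small $\epsilon$ and $w$.
\end{proof}

\section{Exact asymptotics for the general problem of moments}\label{sec:main}
Assume the Slater condition. For $y\in\R^p$ define the Lagrangian
\[
g_y(z,\sigma)=F_0(z,\sigma)-\val_\infty-\sum_{i=1}^py_i\big(F_i(z,\sigma)-b_i\big).
\]
The set of dual solutions is $Y=\{y:g_y\ge0\text{ on }X\}$. It is nonempty, compact and convex, being the subdifferential at $b$ of $b'\mapsto\inf\{b_0:(b_0,b')\in\cM\}$. The set $\mathcal N$ of primal solutions consists of the probability measures $\nu$ on $X$ with $\int F\,d\nu=(\val_\infty,b)$. Since $\int g_y\,d\nu=0$, they are supported on the \emph{contact set}
\[
Z=\{x\in X:g_y(x)=0\ \ \forall y\in Y\}.
\]
With gradients taken in $z$, we define
\begin{equation}\label{kappa}
\kappa:=\sup_{y\in Y}\ \inf_{\nu\in\mathcal N}\int\kappa_y\,d\nu,\qquad\text{where }\kappa_y(z,\sigma):=N\big(z,\nabla g_y(z,\sigma)\big).
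\end{equation}
The sup-inf form is the usual one in the perturbation analysis of convex programs \cite{BS}.

Call $(a,\sigma)\in Z$ an \emph{edge point} if $a\in\widehat C_{\sigma'}$ for some $\sigma'\ne\sigma$. We consider two conditions on edge points.
\begin{itemize}
\item[(A)] We have $(a,\sigma')\notin Z$ for all $\sigma'\ne\sigma$, and $N(\cdot,\xi)$ is continuous at $a$ for all $\xi$.
\item[(B)] There is $\varphi\in C^2(\R^n)$ with $\varphi(a)=0$ and $\nabla\varphi(a)\cdot(z_0-a)>0$ for some $z_0\in\K$, such that $C_\sigma$ contains all points of $\K\cap\{\varphi>0\}$ near $a$.
\end{itemize}
The first part of (A) says that the Lagrangian does jump at $a$. The second part is automatic at interior points, on polytopes and on ellipsoids. For interior $a$, condition (B) says that the cell contains an open ball touching $a$.

\begin{theorem}\label{th:main}
Let $\K$ be a convex body, let $\mu$ have a density on $\K$ between two positive constants, and assume the Slater condition.
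\begin{enumerate}
\item[(i)] If all edge points satisfy {\rm(A)}, then $\liminf_r(\val_r-\val_\infty)/t_r\ge\kappa$.
\item[(ii)] If all edge points satisfy {\rm(B)}, then $\limsup_r(\val_r-\val_\infty)/t_r\le\kappa$.
\end{enumerate}
If both conditions hold, then
\[
\val_r=\val_\infty+\Big(\frac\kappa\pi+o(1)\Big)\frac{\log r}r ,
\]
and every weak limit $\nu$ of optimal distributions $\PP_{h_r}$ lies in $\mathcal N$ and satisfies $\sup_{y\in Y}\int\kappa_y\,d\nu=\kappa$. All of this remains true if $\cH_r$ is enlarged to all polynomial densities of degree at most $2r$ that are nonnegative on $\K$.
\end{theorem}
\begin{proof}
(i) Let $h_r$ be optimal. We may assume that the lower limit $\underline\kappa$ is finite. Pass to a subsequence along which it is attained and $\nu_r:=\PP_{h_r}$ converges weakly on $X$. The limit $\nu$ lies in $\mathcal N$, because $F$ is continuous on $X$.

Fix $y$ in the relative interior of $Y$. A nonnegative affine function on $Y$ that vanishes at $y$ vanishes on all of $Y$. Hence $Z$ is the zero set of $g_y$ in $X$. By feasibility,
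\begin{equation}\label{gap}
\int g_y\,d\nu_r=\val_r-\val_\infty=O(t).
\end{equation}

Let $c>0$, and let $x=(a,\sigma)\in Z$ satisfy $\kappa_y(x)>c$. Put $g=g_y(\cdot,\sigma)$. Then $x$ is an edge point. Otherwise $a$ would be a local minimizer of $g$ on $\K$, so $(g\circ E)'(0)=0$ for all $E\in\cE$ with $E(0)=a$, and $\kappa_y(x)=0$.

By (A) there are an open $U\ni a$ and $\delta>0$ such that $g_y(z,\sigma')\ge\delta$ whenever $(z,\sigma')\in X$, $z\in U$ and $\sigma'\ne\sigma$. Points with $g<0$ do not belong to $\widehat C_\sigma$. Thus \eqref{gap} gives $\PP_{h_r}(U\cap\{g<0\})=O(t)$. Proposition~\ref{pr:low} with $\beta=1$ provides an open neighborhood $V_x$ of $x$ in $X$ with $\nu_r(V_x\cap\{g_y\le ct\})\to0$.

Let $O$ be the union of these $V_x$. If $\chi:X\to[0,1]$ is continuous with support in $O$, then finitely many $V_x$ cover its support, and so $\liminf_r\nu_r(g_y>ct)\ge\int\chi\,d\nu$. Taking the supremum over $\chi$, we get
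\[
\liminf_r\nu_r(g_y>ct)\ge\nu(O)\ge\nu(\kappa_y>c).
\]
By \eqref{gap} and Fatou's lemma,
\begin{equation}\label{fatou}
\underline\kappa=\lim_r\int_0^\infty\nu_r(g_y>ct)\,dc\ge\int\kappa_y\,d\nu .
\end{equation}
As $|\kappa_y-\kappa_{y'}|\le C|y-y'|$, this inequality extends to all $y\in Y$. Hence $\underline\kappa\ge\kappa$.

(ii) Pass to a subsequence along which the upper limit is attained and the multipliers $y^r$ in \eqref{mult} converge to some $y$. We have
\begin{equation}\label{dualr}
0\le\val_r-\val_\infty=\min_{h\in\cH_r}\E_hg_{y^r}.
\end{equation}
Therefore $\E_hg_y\ge0$ for all $h\in\bigcup_r\cH_r$, and $y\in Y$ by Lemma~\ref{lem:basic}.

Fix $\epsilon>0$. We claim that for each $x=(a,\sigma)\in Z$ there are $v_x\in\R^n$ and $h_{x,r}\in\cH_r$ with
\begin{equation}\label{atom}
\E_{h_{x,r}}F=F(x)+t\,\partial_zF(x)\,v_x+o(t),\qquad\nabla g_y(x)\cdot v_x\le\kappa_y(x)+\epsilon .
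\end{equation}
If $x$ is not an edge point, then almost all points of $\K$ near $a$ lie in $C_\sigma$. We take $v_x=0$ and apply Proposition~\ref{pr:up} with $a_r=a$ and $\xi=0$. The error is $O(1/r)=o(t)$.

If $x$ is an edge point, let $\xi=\nabla\varphi(a)$, let $E$ attain $N(a,\xi)$, and put
\[
v_x=(E(\theta)-a)/\theta+\delta(z_0-a).
\]
By the definition of $N$, $\nabla g_y(x)\cdot E'(0)\le\kappa_y(x)$. Choosing first $\delta>0$ and then $\theta>0$ small, we obtain the inequality in \eqref{atom} as well as $\xi\cdot v_x>N(a,\xi)$. By convexity, $a_r=a+tv_x$ lies in $\K$ for large $r$.

Take $h_{x,r}$ from Proposition~\ref{pr:up} with $N(a,\xi)<M<\xi\cdot v_x$. Outside an event of probability $O(1/r)$ we have $|z-a_r|\le r^{-1/2}$ and $\xi\cdot(z-a_r)>-Mt$. Then
\[
\varphi(z)\ge(\xi\cdot v_x-M)t-O(1/r)>0,
\]
so $z\in C_\sigma$. It follows that $\E_{h_{x,r}}F=F(a_r,\sigma)+O(1/r)$, which proves \eqref{atom}.

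Now let $\nu\in\mathcal N$. By Rogosinski's theorem we may replace $\nu$ by a measure on finitely many points of $Z$ without changing the integrals of $F$ and $\kappa_y$. Insert $h=\sum_x\nu(\{x\})h_{x,r}$ into \eqref{dualr}. As $\int g_{y^r}\,d\nu=0$ and $y^r\to y$, we get
\[
\val_r-\val_\infty\le t\int\nabla g_{y^r}(x)\cdot v_x\,d\nu(x)+o(t)\le t\Big(\int\kappa_y\,d\nu+\epsilon\Big)+o(t).
\]
Since $\epsilon$ and $\nu$ were arbitrary, (ii) follows.

If both conditions hold, then \eqref{fatou} applies to every weak limit with $\underline\kappa=\kappa$. This gives $\sup_y\int\kappa_y\,d\nu\le\kappa$, and the reverse inequality is immediate from \eqref{kappa}. Finally, enlarging $\cH_r$ keeps the optimal value between $\val_\infty$ and $\val_r$, and the proof of (i) uses only that $h_r$ is nonnegative on $\K$.
\end{proof}

Under the hypotheses of Theorem~\ref{th:rate} we have $\val_\infty=\val$. Part (i) assumes no smoothness of the cells. If it applies with $\kappa>0$ and the atoms are accessible with exponent $1$, then $\Delta_r$ and $\val_r-\val$ are both $\Theta(\log r/r)$, even when atoms lie at corners.

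For worst-case probabilities the hypotheses simplify. Let $P^*$ be the supremum of $\PP(A)$ over the distributions on $\K$ with $\int f_i\,d\PP=b_i$ for $i=1,\dots,p$. Let $P_r$ be the same supremum over densities in $\cH_r$. An \emph{optimal majorant} is a function $q=P^*-\sum_iy_i(f_i-b_i)$ with $q\ge\mathbf 1_A$ on $\K$.

\begin{corollary}\label{cor}
Let $\K$ be a full-dimensional polytope or ellipsoid with the Lebesgue measure, and let $b$ be an interior point of $\operatorname{conv}(f_1,\dots,f_p)(\K)$. Let $A=\{\varphi\ge0\}$ with $\varphi\in C^2(\R^n)$, and assume that $\max_{z\in\K}\nabla\varphi(a)\cdot(z-a)>0$ at every zero $a\in\K$ of $\varphi$. Then
\[
\lim_{r\to\infty}\frac r{\log r}(P^*-P_r)=\frac1\pi\,\sup_q\,\inf_{\PP}\int N(z,\nabla q(z))\,d\PP(z),
\]
where $q$ ranges over the optimal majorants and $\PP$ over the worst-case distributions.
\end{corollary}
\begin{proof}
Take $\K_0=\K\cap A$, $f_0=-1$ and $\K_i=\K$ for $i\ge1$. The cells are $\K\cap A$ and $\K\setminus A$, and both satisfy $C_\sigma\subset\widehat C_\sigma$. Hence the Slater condition holds and $\val_\infty=\val=-P^*$. The Lagrangian equals $q-1$ on the first cell and $q$ on the second. Since $q\ge1$ on $\K\cap A$, a contact point over $\{\varphi=0\}$ must belong to the first cell. Thus (A) and (B) hold, and $\mathcal N$ corresponds to the worst-case distributions.
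\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Portfolio shortfall}
The portfolio experiment in \cite[Section~7.1]{DKP} amounts to the following data: $\K=[-1,1]^2$ with the Lebesgue measure, the constraint $\E z=0$, and the event $A=\{2z_1+z_2\le-4/3\}$.

The function $q(z)=\frac3{13}(3-2z_1-z_2)$ majorizes $\mathbf 1_A$ on $\K$. Equality holds exactly at $(1,1)$ and on the segment from $u=(-1,\frac23)$ to $v=(-\frac16,-1)$. The distribution
\[
\PP^*=\tfrac3{13}\delta_u+\tfrac6{13}\delta_v+\tfrac4{13}\delta_{(1,1)}
\]
has mean zero. Hence $P^*=9/13$. As the three atoms are not collinear, $q$ is the only optimal majorant.

The worst-case distributions put mass $4/13$ at $(1,1)$ and spread the rest over the segment with barycenter $(-\frac49,-\frac49)$. By \eqref{box}, $N(\cdot,\nabla q)$ vanishes at $(1,1)$ and is strictly concave on the segment, with the values $\sqrt5/13$ at $u$ and $\sqrt{35}/13$ at $v$. So $\PP^*$ is the unique minimizer in Corollary~\ref{cor}, and
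\[
P_r=\frac9{13}-\Big(\frac{3\sqrt5+6\sqrt{35}}{169\,\pi}+o(1)\Big)\frac{\log r}r .
\]
By Theorem~\ref{th:main}, the optimal polynomial densities converge weakly to $\PP^*$, although there are infinitely many worst-case distributions.

\subsection{Cusps}
\begin{theorem}\label{th:cusp}
Let $\alpha\in(0,1]$, $\K=[-1,1]^2$ with the Lebesgue measure, $p=0$, $f_0(z)=z_1-1$ and $\K_0=\{z\in\K:z_1\ge0,\ 0\le z_2\le z_1^{1/\alpha}\}$. Then $\Delta_r=\Theta((\log r/r)^\alpha)$.
\end{theorem}
\begin{proof}
The value $\val=-1$ is attained at the origin. This point is accessible with exponent $\alpha$, with $z_\rho=((2\rho)^\alpha+\rho,\rho)$. Theorem~\ref{th:rate} gives the upper bound.

Let $h_r$ attain $\Delta_r=\min_h\E_h[F_0+1]$. The integrand equals $z_1$ on $\K_0$ and $1$ elsewhere. Thus $\PP_{h_r}(z_2<0)\le\Delta_r\le r^{-\alpha+o(1)}$, and $\PP_{h_r}(V\cap\K_0)\to1$ for every neighborhood $V$ of the origin. Apply Proposition~\ref{pr:low} with $g(z)=z_2$, $a=0$, $\beta=\alpha$ and $c=\frac12$, which is allowed by \eqref{box}. With probability tending to one we have $z\in\K_0$ and $z_2>\alpha t/2$, and therefore $z_1\ge(\alpha t/2)^\alpha$. This proves the lower bound.
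\end{proof}

For $\alpha=1/2$ the set $\K_0$ is semialgebraic, and accuracy $\epsilon$ requires a degree of order $\epsilon^{-2}\log\epsilon^{-1}$.

\section{Conclusions}\label{sec:con}
We have extended the error analysis of \cite{DKP} to the discontinuous data that arise in its applications. The findings are:
\begin{enumerate}
\item Under a cone condition the error is $O(\log r/r)$, and this order cannot be improved in general.
\item To first order, bounding the degree by $2r$ pushes the optimal mass away from the discontinuities, by a distance that is determined by the inscribed ellipses of $\K$. Richer certificates of nonnegativity do not reduce this effect.
\end{enumerate}
Some questions are left open:
\begin{enumerate}
\item If a contact point lies at a corner where (B) fails, we obtain a lower bound on the constant but not its value.
\item We do not quantify the $o(1)$ term in Theorem~\ref{th:main}. It is substantial at the degrees $r\le12$ computed in \cite{DKP}.
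\item Unbounded supports are not covered.
\end{enumerate}

\end{document}
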